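# The Support of the Consensus State in Smoothing Consensus-Based Optimization: Exact Error and Sharp Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of the finite-particle consensus-based optimization (CBO) algorithm with common noise, and of its smoothing variant, has been estimated through the essential infimum of the objective $f$ at the consensus state. We determine how far such estimates can be improved. We work in continuous time, with positive noise, $N\ge2$ particles, and a continuous objective that has a unique global minimizer and a smoothing function. For i.i.d. absolutely continuous initial data, the error is exactly zero at every inverse temperature $\beta$, wherever the initial law is located. However, if $d\ge2$ and $\liminf_{\|x\|\to\infty}\beta f(x)/\log\|x\|>1$, then from almost every initial configuration the consensus state has full support in $\mathbb R^d$. In this case the estimate does not single out the minimizer, and no almost sure error bound exists. Neither hypothesis can be dropped. For $N=2$ and growth exactly $\beta^{-1}\log\|x\|$, we construct objectives with an arbitrarily large almost sure error on an open set of initial configurations. For $d=1$ and $N\ge3$, the consensus state can be confined almost surely to a half-line on which $f$ exceeds its minimum by any prescribed amount below $\beta^{-1}\log(N-1)$, and this constant is optimal.

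## 1 Introduction

Consensus-based optimization is a derivative-free particle method for the problem

$$\min_{x\in\mathbb R^d}f(x),$$

where $f:\mathbb R^d\to\mathbb R_+$ is continuous and attains its minimum $f_{min}$ at a unique point $x^*$. It was introduced by Pinnau et al. [13] and analyzed in the mean-field limit in [4, 5, 9]. Ha, Jin and Kim [11] studied the particle system directly, for smooth objectives and a noise shared by all particles. To cover nonsmooth objectives, Wei and Bian [17] replaced $f$ by a smoothing function $\tilde f(\cdot,\mu(t))$ with $\mu(t)\downarrow0$. Their smoothing CBO (SCBO) algorithm is

$$
\begin{cases}
\displaystyle \mathrm dx^i=-\lambda(x^i-\bar x^*)\,\mathrm dt+\sigma\sum_{l=1}^d(x^i_l-\bar x^*_l)\,\mathrm dW_l\,e_l,\qquad i=1,\dots,N,\\[3mm]
\displaystyle \bar x^*(t)=\frac{\sum_i x^i(t)\,\mathrm e^{-\beta\tilde f(x^i(t),\mu(t))}}{\sum_i\mathrm e^{-\beta\tilde f(x^i(t),\mu(t))}},
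\end{cases}\tag{1.1}
$$

with independent Brownian motions $W_1,\dots,W_d$. The model of [11] is the case $\tilde f=f$.

All particles converge to one random point $x_\infty$. For i.i.d. initial data and $2\lambda>\sigma^2$, the main error estimates of [11, 17] read

$$\operatorname{ess\,inf}f(x_\infty)\le f_{min}+E(\beta).\tag{1.2}$$

They require a smallness condition linking $\beta$ to the spread of the initial data, and [17] also restricts the decay of $\mu$. For a time-discrete model, [12] obtains $E(\beta)=\frac d2\frac{\log\beta}\beta+O(1/\beta)$ under a similar condition.

Three questions arise. What is the best $E(\beta)$? Does (1.2) hold conditionally on the initial configuration that was actually drawn? Can it be turned into an almost sure bound? Each is a question about the support of $x_\infty$. We prove the following for $\lambda,\sigma,\beta>0$, $N\ge2$ and any objective that has a smoothing function.

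- For i.i.d. absolutely continuous initial data, the best error term is zero, even if $x^*$ is far from the initial law (Theorem 4.1).
- If $d\ge2$ and $\liminf\beta f(x)/\log\|x\|>1$, then $x_\infty$ has full support from almost every initial configuration (Theorem 4.2). Hence the conditional error is also zero, but $\operatorname{ess\,sup}f(x_\infty)=\infty$.
- For $N=2$ and $d\ge2$, the conditional error can be arbitrarily large when $\beta f(x)/\log\|x\|\to1$ (Theorem 5.1).
- For $d=1$ and $N\ge3$, the conditional error can exceed any number below $\beta^{-1}\log(N-1)$. This constant is optimal for confinement to a half-line (Theorem 5.2).

**Table 1.** Results on $\operatorname{ess\,inf}f(x_\infty)-f_{min}$.

| Result | Objective | Initial data | Conclusion |
|---|---|---|---|
| [11] | $\mathcal C_b^2$ | i.i.d., well prepared | $\le E(\beta)$ |
| [17] | has a smoothing function | i.i.d., well prepared | $\le E(\beta)$ |
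| Theorem 4.1 | has a smoothing function | i.i.d., absolutely continuous | $=0$ |
| Theorem 4.2 | as above, $d\ge2$, growth condition (4.1) | almost every configuration | $=0$, full support |
| Theorem 5.1 | example, $d\ge2$, $N=2$ | open set of configurations | arbitrarily large |
| Theorem 5.2 | example, $d=1$, $N\ge3$ | open set of configurations | $\ge(\log(N-1)-\varepsilon)/\beta$ |

The closest results on supports that we know are those of Fornasier and Sun [10] and Sun [15]. They prove full support at finite times for the isotropic mean-field equation, whose diffusion is elliptic away from one point. In (1.1), only $d$ Brownian motions drive $Nd$ coordinates, and we study the limit $t\to\infty$, in which the smoothing disappears. Bounds in probability or in mean square for other CBO models, with parameters tuned to the accuracy, are given in [3, 7, 9]. They are compatible with our results, which separate zero probability from positive probability. For the noiseless model on the line, Choi and Koo [6] estimate the error by examining the moment at which a particle passes the minimizer, and they give an example with error of order $\log N/\beta$. We use their observation in Theorems 4.1 and 5.2.

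Several tools are borrowed. The change of measure in Lemma 3.2 is the one behind the Stroock–Varadhan support theorem [14]. Lemma 3.3 is a viability condition of the kind studied in [1], and the perturbation and penalization arguments in Lemmas 3.4 and 3.5 are standard for viscosity solutions [8]. The main new step is a rigidity property of the measure-preserving flows generated by the noise (Proposition 4.1).

Section 2 collects the definitions. Section 3 studies the set of states that the algorithm can reach at large times. Section 4 gives the exact error and the full support theorem, Section 5 gives the lower bounds, and Section 6 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the componentwise product, $\mathbf 1=(1,\dots,1)$, and $e_l$ for the coordinate vectors. For a matrix $H$, $H[a,b]=a\cdot Hb$. Lebesgue measure is $|\cdot|$, and $\operatorname{supp}X$ is the support of the law of $X$. The filtration $(\mathcal F_t)$ is generated by the initial data and $W$. We put $g=\mathrm e^{-\beta f}$.

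## 2 Preliminaries

We use the smoothing functions of [17], which go back to [2].

**Definition 2.1.** A function $\tilde f:\mathbb R^d\times(0,\bar\mu]\to\mathbb R$ is a *smoothing function* of $f$ if:

1. it is $\mathcal C^2$ in $x$ and differentiable in $\mu$;
2. $\tilde f(y,\mu)\to f(x)$ as $y\to x$ and $\mu\downarrow0$;
3. on every bounded set, $|\partial_\mu\tilde f|\le\kappa_1\mu^{-q}$ and $\|\nabla_{xx}^2\tilde f\|\le\kappa_2\mu^{-q-1}$ for some $\kappa_1,\kappa_2>0$ and $q\in[0,1)$.

If $f\in\mathcal C^2$, then $\tilde f=f$ is a smoothing function. The following assumption is in force throughout.

**Assumption 2.1.** The objective $f$ is continuous, has a unique global minimizer $x^*$, and has a smoothing function $\tilde f$. The function $\mu:\mathbb R_+\to(0,\bar\mu]$ is continuous and decreases to zero. We have $\lambda,\sigma,\beta>0$ and $N\ge2$, and the initial data are independent of $W$.

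Put $f_t=\tilde f(\cdot,\mu(t))$ and $f_\infty=f$. By Definition 2.1, $f_t(x)$ is continuous on $[0,\infty]\times\mathbb R^d$, and it is locally Lipschitz in $x$, uniformly for bounded $t$. The coefficients of (1.1) grow at most linearly, so (1.1) has a unique global strong solution.

We also need Alexandrov's theorem.

**Proposition 2.1** ([16, Theorem 14.25]). Let $\Psi:\mathbb R^n\to\mathbb R$ be convex. At almost every $y$, $\Psi$ is differentiable and there is a symmetric matrix $M\succeq0$ such that

$$\Psi(y+k)=\Psi(y)+\nabla\Psi(y)\cdot k+\tfrac12M[k,k]+o(\|k\|^2),$$

and every subgradient at $y+k$ equals $\nabla\Psi(y)+Mk+o(\|k\|)$.

## 3 Asymptotic Support

### 3.1 A Reduced System

Let $m(t)=\frac1N\sum_ix^i(t)$. We call $\Xi=(x^i(0)-m(0))_{i=1}^N$ the *shape* of the swarm. As observed in [11, 17], differences of particles solve linear equations, so that

$$x^i(t)=m(t)+z(t)\odot\Xi^i,\qquad z_l(t)=\exp\big(-(\lambda+\sigma^2/2)t+\sigma W_l(t)\big).$$

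For a shape $\xi$, a state $p=(m,z)\in\mathbb R^d\times\mathbb R_+^d$, a time $t\in[0,\infty]$ and $b\in\mathbb R^d$, define

$$u^t(p)=\frac{\sum_i\xi^i\,\mathrm e^{-\beta f_t(m+z\odot\xi^i)}}{\sum_i\mathrm e^{-\beta f_t(m+z\odot\xi^i)}},\qquad V^t_b(p)=(-u^t(p)\odot b,\;b),\qquad V_l^t=V^t_{e_l}.$$

We omit the superscript when $t=\infty$. These functions are jointly continuous in $(t,p,\xi)$, and $\|u^t\|\le L:=\max_i\|\xi^i\|$. Averaging (1.1) over $i$ gives, with $\xi=\Xi$,

$$\mathrm dp=\sum_lz_lV_l^t(p)\,(-\lambda\,\mathrm dt+\sigma\,\mathrm dW_l),\qquad\text{and in particular}\quad \mathrm dm_l=-u^t_l\,\mathrm dz_l.\tag{3.1}$$

Let $K_T$ be the closure of $\bigcup_{t\ge T}\operatorname{supp}(p(t),\Xi)$, and let $K=\bigcap_TK_T$. Almost surely, $(p(t),\Xi)\in K_T$ for all $t\ge T$. For a fixed shape $\xi$ we define the closed sets

$$R=\{p:(p,\xi)\in K\},\qquad R_z=\{m:(m,z)\in R\},\qquad A=R_0.$$

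**Lemma 3.1.** All particles converge almost surely to a common point $x_\infty$. If $(a,0,\xi)\in K_0$, then $a\in A$ and $a\in\operatorname{supp}x_\infty$. In particular, $A\subseteq\operatorname{supp}x_\infty$.

*Proof.* Each $z_l$ decays exponentially almost surely. By (3.1), the drift of $m$ has finite total variation and its martingale part has finite quadratic variation. This gives the convergence.

For $j=1,2$, the integral $\int_t^\infty z_l^j\,\mathrm ds$ is $z_l(t)^j$ times a finite random variable that is independent of $\mathcal F_t$ and whose law does not depend on $t$. A continuous local martingale $Y$ with $Y_0=0$ satisfies $\mathbb P\{\sup|Y|\ge\varepsilon,\ \langle Y\rangle_\infty\le\delta\}\le\delta/\varepsilon^2$. Hence for each $\varepsilon>0$ there is $\delta\in(0,\varepsilon)$, independent of $t$, such that

$$\mathbb P\{\|x_\infty-m(t)\|\le\varepsilon\mid\mathcal F_t\}\ge\tfrac12\quad\text{on }\{\|(p(t),\Xi)-(a,0,\xi)\|<\delta\}.$$

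If $(a,0,\xi)\in K_0$, the last event has positive probability for some $t$. Thus $(a,\xi)\in\operatorname{supp}(x_\infty,\Xi)$. Since $(x_\infty,0,\Xi)\in K$ almost surely and $K$ is closed, $a\in A$. ∎

### 3.2 Invariance Properties

Let $\mathcal T_\xi(m)$ be the first component, at time $1$, of the solution of $\dot p=V^0_{-\mathbf 1}(p)$ with $p(0)=(m,\mathbf 1)$. Since $f_0\in\mathcal C^2$ and $u^0$ is bounded, $\mathcal T_\xi$ is a $\mathcal C^1$ diffeomorphism of $\mathbb R^d$, and $\|\mathcal T_\xi(m)-m\|\le L$.

**Lemma 3.2.**

(i) Let $p=(m,z)\in R$, $z'\in\mathbb R^d_+$ and $b=z'-z$. Then $\dot p=V_b(p)$ has a solution on $[0,1]$ that starts at $p$ and stays in $R$.

(ii) If $(m,\xi)\in\operatorname{supp}(m(0),\Xi)$, then $\mathcal T_\xi(m)\in A$.

*Proof.* (i) Choose $t_n\ge n$ such that

$$E_n=\{\|(p(t_n),\Xi)-(p,\xi)\|<1/n\}\tag{3.2}$$

has positive probability. Put $b_n=z'+\mathbf 1/n-z(t_n)$ and $\zeta(s)=z(t_n)+sb_n$ for $s\in[0,1]$. This path is $\mathcal F_{t_n}$-measurable and has positive coordinates. Apply the Cameron–Martin theorem conditionally on $\mathcal F_{t_n}$. It gives a probability $\mathbb Q_n\ll\mathbb P(\cdot\mid E_n)$ under which

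$$z_l(t_n+s/n)=\zeta_l(s)\mathcal E_l(s),\qquad\mathcal E_l(s)=\exp\big(\sigma n^{-1/2}B_l(s)-\sigma^2s/(2n)\big),$$

where $B$ is a standard Brownian motion. Then

$$\mathrm d(\zeta_l\mathcal E_l)=b_{n,l}\,\mathrm ds+b_{n,l}(\mathcal E_l-1)\,\mathrm ds+\sigma n^{-1/2}\zeta_l\mathcal E_l\,\mathrm dB_l.$$

On $E_n$, the quantities $u^t$, $\zeta$ and $b_n$ are bounded uniformly in $n$. By (3.1), $p^n(s)=p(t_n+s/n)$ therefore satisfies

$$p^n(s)=p^n(0)+\int_0^sV_{b_n}^{t_n+s'/n}(p^n(s'))\,\mathrm ds'+\epsilon_n(s),$$

where $\sup_s\|\epsilon_n(s)\|\to0$ in $\mathbb Q_n$-probability. Moreover, $(p^n(s),\Xi)\in K_n$ for all $s$, $\mathbb Q_n$-almost surely. For each $n$ select a sample path in $E_n$ with this property, in such a way that the errors tend to zero. By the Arzelà–Ascoli theorem, a subsequence converges uniformly. The limit solves $\dot p=V_b(p)$ and lies in $R$.

(ii) Repeat the argument with $t_n=0$, $z=\mathbf 1$ and $z'=0$. The limit solves $\dot p=V^0_{-\mathbf 1}(p)$, and we obtain $(\mathcal T_\xi(m),0,\xi)\in K_0$. Now apply Lemma 3.1. ∎

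**Lemma 3.3.** Let $\phi\in\mathcal C^2(\mathbb R^{2d})$. If $\phi|_R$ has a local maximum at $p=(m,z)$, then

$$\sum_lz_l^2\,\nabla^2\phi(p)[V_l(p),V_l(p)]\le0.$$

*Proof.* Suppose that the sum is positive. Choose a closed ball $\mathcal B$ centered at $p$ such that $\phi\le\phi(p)$ on $R\cap\mathcal B$. Take it so small that the corresponding sum with $V_l^t$ is at least some $c>0$ on $\mathcal B$, for all large $t$ and all shapes near $\xi$.

Take $E_n$ as in (3.2). By Girsanov's theorem there is $\mathbb Q_n\ll\mathbb P(\cdot\mid E_n)$ under which $\mathrm dp=\sigma\sum_lz_lV^t_l\,\mathrm dB_l$ on $[t_n,t_n+1]$. Let $\tau_n$ be the smaller of $1$ and the time needed after $t_n$ to leave $\mathcal B$. The coefficients are bounded on $\mathcal B$, so $\liminf_n\mathbb E_{\mathbb Q_n}\tau_n>0$. Itô's formula gives

$$\mathbb E_{\mathbb Q_n}\phi(p(t_n+\tau_n))\ge\phi(p)-o(1)+\tfrac12\sigma^2c\,\mathbb E_{\mathbb Q_n}\tau_n.$$

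On the other hand, $p(t_n+\tau_n)\in\mathcal B$, $(p(t_n+\tau_n),\Xi)\in K_n$ and $\|\Xi-\xi\|<1/n$. By compactness, the left side is at most $\phi(p)+o(1)$. This is a contradiction. ∎

### 3.3 Collinear Swarms

For collinear shapes, the trace inequality of Lemma 3.3 holds in every direction separately.

**Lemma 3.4.** Let $\xi^i=\theta_i\eta$ with $\theta_i\in\mathbb R$ and $\eta\in\mathbb R^d$. Suppose that $\phi\in\mathcal C^2(\mathbb R^{2d})$ and that $\phi|_R$ has a local maximum at a state $p_0$ with all $z_l>0$. Then $\nabla^2\phi(p_0)[V_b(p_0),V_b(p_0)]\le0$ for every $b\in\mathbb R^d$.

*Proof.* Here $u=\bar\theta\eta$, where $\bar\theta(p)$ is the weighted mean of the $\theta_i$ and is continuous in $p$. For $n=(n_m,n_z)\in\mathbb R^{2d}$ put $\nu(n)=\eta\odot n_m$. Then

$$n\cdot V_b(p)=b\cdot\big(n_z-\bar\theta(p)\nu(n)\big).$$

After subtracting $\|p-p_0\|^4$ from $\phi$, we may assume that $p_0$ is the only maximizer on $R\cap\mathcal B$, for a small closed ball $\mathcal B$ centered at $p_0$. Define the convex function

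$$\Psi(y)=\max_{p\in R\cap\mathcal B}\big(\phi(p)+y\cdot p\big),$$

and let $p(y)$ be a maximizer. Then $p(y)\in\partial\Psi(y)$, and $p(y)\to p_0$ as $y\to0$. Put $n(y)=\nabla\phi(p(y))+y$. For small $y$, Lemma 3.2(i) provides curves in $R$ leaving $p(y)$ in all the directions $V_b$. Hence $n(y)\cdot V_b(p(y))=0$ for all $b$, that is,

$$n_z(y)=\bar\theta(p(y))\,\nu(n(y)).\tag{3.3}$$

Fix a small $y$ at which Proposition 2.1 applies. Write $p=p(y)$, $H=\nabla^2\phi(p)$ and $V_b=V_b(p)$. Then $n(y+k)=n(y)+(HM+I)k+o(\|k\|)$. If $b\perp\nu(n(y))$, then (3.3) gives

$$n(y+k)\cdot V_b=\big(\bar\theta(p(y+k))-\bar\theta(p)\big)\;b\cdot\nu(n(y+k))=o(\|k\|).$$

Therefore

$$(MH+I)V_b=0\qquad\text{for all }b\perp\nu(n(y)).\tag{3.4}$$

Next let $p+h\in R\cap\mathcal B$, $\varepsilon>0$ and $k=(M+\varepsilon I)^{-1}h$. From $\phi(p+h)+(y+k)\cdot(p+h)\le\Psi(y+k)$ we get

$$\phi(p+h)-\phi(p)+y\cdot h\le-k\cdot h+\tfrac12M[k,k]+o(\|k\|^2)=-\tfrac12k\cdot h-\tfrac\varepsilon2\|k\|^2+o(\|k\|^2).$$

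So $\phi(p+h)+y\cdot h+\frac12(M+\varepsilon I)^{-1}[h,h]$ has a local maximum on $R$ at $h=0$. Apply Lemma 3.3 and let $\varepsilon\downarrow0$. It follows that every $V_l$ lies in the range of $M$, and that

$$\sum_lz_l^2J(e_l,e_l)\le0,\qquad J(b,b'):=(H+M^+)[V_b,V_{b'}],$$

where $M^+$ is the pseudoinverse. By (3.4), $J(b,\cdot)=0$ whenever $b\perp\nu(n(y))$. Thus $J$ has rank at most one, and the displayed inequality forces $J\preceq0$. Since $M^+\succeq0$, we obtain $H[V_b,V_b]\le0$ for all $b$. Finally let $y\to0$. ∎

We now consider states in which all particles lie on one line. Let $v\odot\xi^i=\theta_iw$ with $\sum_i\theta_i=0$, in one of two cases:

- **(a)** $\xi$ is arbitrary, $v=w=e_l$ and $\theta_i=\xi^i_l$;
- **(b)** $\xi^i=\theta_i\eta$ with $\eta\ne0$, $v\in(0,\infty)^d$ and $w=v\odot\eta$.

Fix a line $\ell=a+\mathbb Rw$ and identify $s\in\mathbb R$ with $a+sw$. In the state $(a+sw,rv)$, particle $i$ is at $s+r\theta_i$. Let $G$ be an antiderivative of $g$ along $\ell$. For $c\in\ell$ and $r\ge0$, define $\gamma_c(r)$ by

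$$\sum_iG(\gamma_c(r)+r\theta_i)=NG(c).$$

This equation has a unique solution, which is $\mathcal C^1$ in $(c,r)$ and strictly increasing in $c$. It satisfies $\gamma_c(0)=c$, $\gamma_c'(0)=0$ and

$$\sum_ig(\gamma_c(r)+r\theta_i)\,\big(\gamma_c'(r)+\theta_i\big)=0.\tag{3.5}$$

**Lemma 3.5.** In cases (a) and (b), the following hold.

(i) The state $(a+\gamma_c(r)w,rv)$ lies in $R$ if and only if $c\in A$.

(ii) Let $c\in A\cap\ell$. If $(c-\delta,c)\cap A=\emptyset$ for some $\delta>0$, then $\gamma_c$ is concave and nonincreasing. If $(c,c+\delta)\cap A=\emptyset$, then $\gamma_c$ is convex and nondecreasing.

*Proof.* Let $\Pi$ be the plane $\{(a+sw,rv):s,r\in\mathbb R\}$. At every state we have $V_v=(-\bar\theta w,v)$, where $\bar\theta$ is the weighted mean of the $\theta_i$. So $V_v$ is everywhere parallel to $\Pi$. Along its integral curves in $\Pi$, the sum $\sum_iG(s+r\theta_i)$ is constant. Hence (i) follows from Lemma 3.2(i), used in both directions.

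For (ii) it suffices, by symmetry, to treat the first statement. If $\gamma_c$ is not concave, it dips below one of its chords. Bending that chord slightly, we find a quadratic $\psi$ with $\psi''>0$ such that $\psi-\gamma_c$ has a local maximum at some $r_0>0$. Let $p_0=(a+\gamma_c(r_0)w,r_0v)$. By (i), the points of $R\cap\Pi$ near $p_0$ satisfy $s\ge\gamma_c(r)$. So $\psi(r)-s$ has a local maximum on $R\cap\Pi$ at $p_0$.

Extend $s$ and $r$ to $\mathbb R^{2d}$ by orthogonal projection onto $\Pi$. Let $p_n$ maximize

$$\phi_n(p)=\psi(r)-s-\|p-p_0\|^4-n\operatorname{dist}(p,\Pi)^2$$

over the intersection of $R$ with a small closed ball centered at $p_0$. Then $p_n\to p_0$ and $n\operatorname{dist}(p_n,\Pi)^2\to0$. Since $V_v$ is parallel to $\Pi$,

$$\nabla^2\phi_n(p_n)[V_v,V_v]\to\psi''>0.$$

In case (b), this contradicts Lemma 3.4. In case (a), $z_k^2\le\operatorname{dist}(p_n,\Pi)^2$ for $k\ne l$, while $\nabla^2\phi_n(p_n)=O(n)$. The sum in Lemma 3.3 then tends to $r_0^2\psi''>0$, which is again a contradiction. So $\gamma_c$ is concave, and it is nonincreasing because $\gamma_c'(0)=0$. ∎

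## 4 Error Analysis

### 4.1 The Exact Error

**Theorem 4.1.** Let Assumption 2.1 hold. Let the initial particles be i.i.d. with a law $\rho$ whose support has positive Lebesgue measure. Then $x^*\in\operatorname{supp}x_\infty$, and so

$$\operatorname{ess\,inf}f(x_\infty)=f_{min}.$$

*Proof.* Choose a density point $a_0$ of $\operatorname{supp}\rho$ that differs from $x^*$ in every coordinate. Let $O$ be the open orthant containing $x^*-a_0$. There are arbitrarily small $\eta\in O$ with $a_0+\eta\in\operatorname{supp}\rho$. The configuration $(a_0+\eta,a_0,\dots,a_0)$ lies in the support of the initial law. Its shape is $\xi^i=\theta_i\eta$, with $\theta_1=1-1/N$ and $\theta_i=-1/N$ for $i\ge2$.

By Lemma 3.2(ii), the set $A$ for this shape contains a point $a$ with $\|a-a_0\|\le2\|\eta\|$. If $\eta$ is small, then $w=x^*-a\in O$, so $w=v\odot\eta$ with $v\in(0,\infty)^d$. We are in case (b), on a line with $a$ at $s=0$ and $x^*$ at $s=1$.

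Suppose that $x^*\notin A$, and let $c<1$ be the largest point of $A\cap[0,1]$. By Lemma 3.5(ii), $\gamma_c'\ge0$. Then (3.5) gives $\sum_i\theta_ig(\gamma_c+r\theta_i)\le0$, that is,

$$g(\gamma_c(r)+r\theta_1)\le g(\gamma_c(r)+r\theta_2)\qquad\text{for all }r\ge0.$$

The point $\gamma_c(r)+r\theta_1$ runs from $c$ to $+\infty$, so it equals $x^*$ for some $r>0$. The different point $\gamma_c(r)+r\theta_2$ is then a second global minimizer, a contradiction. Hence $x^*\in A\subseteq\operatorname{supp}x_\infty$. ∎

**Remark 4.1.** The Laplace principle gives $E(\beta)\to0$ in (1.2) only when the initial law charges near-optimal points, and [11] assumes $x^*\in\operatorname{supp}\rho$ for this purpose. In that case Theorem 4.1 already follows from Lemma 3.2(ii) with $\xi=0$. The substance of the theorem lies in the case $x^*\notin\operatorname{supp}\rho$. There $\sigma>0$ is necessary, because a noiseless swarm stays in its initial convex hull.

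### 4.2 Full Support

The proof of Theorem 4.1 uses special initial configurations. We now treat almost every configuration, under a further assumption.

**Assumption 4.1.** We have $d\ge2$ and

$$\liminf_{\|x\|\to\infty}\frac{\beta f(x)}{\log\|x\|}>1.\tag{4.1}$$

Equivalently, $d\ge2$ and $g(x)\le C(1+\|x\|)^{-\alpha}$ for some $C>0$ and $\alpha>1$. If $f$ grows at least like a positive power of $\|x\|$, then (4.1) holds for every $\beta$.

We call a shape *generic* if, for each $l$, the numbers $\xi_l^1,\dots,\xi_l^N$ are distinct and nonzero, and if $\sum_i\xi_1^i\xi_2^i\ne0$. Almost every shape is generic.

For the line through $x$ parallel to $e_l$, define its mass and the *level* of $x$ by

$$\mathcal M_l(x)=\int_{\mathbb R}g(x+se_l)\,\mathrm ds,\qquad\pi_l(x)=\frac1{\mathcal M_l(x)}\int_{-\infty}^0g(x+se_l)\,\mathrm ds\in(0,1).$$

Under Assumption 4.1 both are continuous, and $\mathcal M_l\to0$ as the line goes to infinity.

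An *$l$-move* changes $z_l$ by following $\pm V_l$. It changes only $m_l$ and $z_l$, and it conserves

$$\Phi_l(m,z)=\sum_i(\mathcal M_l\pi_l)(m+z\odot\xi^i).$$

We have $\partial_{m_l}\Phi_l=S(m,z):=\sum_ig(m+z\odot\xi^i)>0$. Hence moves are uniquely defined, reversible and continuous in all their data, although $g$ is only continuous.

On each line parallel to $e_l$ we have $S\,\mathrm dm_l=\mathrm d\Phi_l$. So a move from $z$ to $z'$ carries the measure $S(m,z)\,\mathrm dm$ to $S(m,z')\,\mathrm dm$. By Lemma 3.2(i), it carries $R_z$ onto $R_{z'}$.

**Lemma 4.1.** Let Assumption 4.1 hold, let $k\ne l$, and let $U\subseteq\mathbb R^d$ be a Borel set. Suppose that, for all $s,r\ge0$, the two orders of a $k$-move and an $l$-move from $z=0$ to $z=se_k+re_l$ carry $U$ onto the same set $U_{s,r}$. Then for each $r\ge0$ and almost every line $\ell$ parallel to $e_l$,

$$J_r(\ell):=\sum_i\xi^i_k\int_{U_{0,r}\cap\ell}g(m+r\xi_l^ie_l)\,\mathrm dm_l=0.$$

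*Proof.* Label the lines by $y=(m_j)_{j\ne l}$. For $\varphi\in\mathcal C^1_c(\mathbb R^{d-1})$ put

$$F(s,r)=\int_{U_{s,r}}\varphi(y)\,S(m,se_k+re_l)\,\mathrm dm.$$

An $l$-move preserves the measure and does not change $y$, so $F(s,r)=F(s,0)$.

We now compute $F(s,r)$ through the $k$-move from $U_{0,r}$. This move preserves the measure and shifts $y$ by $-su_k(m,re_l)e_k+o(s)$, a vector of length at most $Ls$. By dominated convergence,

$$\partial_sF(0,r)=-\int_{U_{0,r}}\partial_k\varphi(y)\,u_kS\,\mathrm dm=-\int\partial_k\varphi(y)\,J_r(y)\,\mathrm dy.$$

The left side does not depend on $r$, and $J_0=0$ because $\sum_i\xi_k^i=0$. So $\partial_kJ_r=0$ in the sense of distributions. Since $|J_r|\le NL\mathcal M_l\to0$ as $\|y\|\to\infty$, we get $J_r=0$ almost everywhere. ∎

**Proposition 4.1.** Let Assumptions 2.1 and 4.1 hold and let $\xi$ be generic. If $|A|>0$, then $A=\mathbb R^d$.

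*Proof.* Let $j(i,l)$ be the number of indices $i'$ with $\xi_l^{i'}>\xi_l^i$. Let $n_l\in\{1,\dots,N-1\}$ be the number of positive $\xi^i_l$. Thus $\xi_l^i>0$ exactly when $j(i,l)<n_l$. Write $[t]=\min\{1,\max\{0,t\}\}$.

*Step 1: the sections of $A$ are intervals.* Let $\ell$ be parallel to $e_l$. Start from $(c,0)$ with $c\in\ell$, and make the $l$-move to $z=re_l$. The levels of the particles sum to $N\pi_l(c)$, and their mutual distances diverge as $r\to\infty$. Hence

$$\text{the level of particle }i\text{ tends to }[N\pi_l(c)-j(i,l)].\tag{4.2}$$

Suppose that $c$ is the right endpoint of a component of $\ell\setminus A$. By Lemma 3.5(ii), $\gamma_c$ is nonincreasing. All particles with $\xi^i_l<0$ then tend to $-\infty$, so $N\pi_l(c)\le n_l$. In the same way, a left endpoint satisfies $N\pi_l(c)\ge n_l$. So $\ell\setminus A$ has no bounded component. If $A\cap\ell$ is not empty, it is an interval containing the point of level $n_l/N$.

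*Step 2: changing the direction of the swarm.* Let $\tau_l^i(x)$ be the point of level $(j(i,l)+\pi_l(x))/N$ on the line $x+\mathbb Re_l$. We claim that

$$A^i:=\{x:\tau_l^i(x)\in A\}$$

does not depend on $l$.

Let $\tau^i_l(x)\in A$ and $k\ne l$. After the $l$-move from $(\tau_l^i(x),0)$ to $z=re_l$, particle $i$ is at $x+o(1)$ as $r\to\infty$, by (4.2). Now raise $z_k$ to $r$, and then lower $z_l$ to $0$. During these two moves, the other particles stay at distance at least $\delta r$ from particle $i$, where $\delta>0$ depends only on $\xi$. As long as particle $i$ is within distance $1$ of $x$, its speed is at most

$$\|\xi^i-u\|\le2L\sum_{i'\ne i}\frac{g(x^{i'})}{g(x^i)}=O(r^{-\alpha}).$$

Its total displacement is therefore $O(r^{1-\alpha})=o(1)$.

At the end, the particles lie on the line parallel to $e_k$ through a point $x+o(1)$. Their levels on that line sum to $j(i,k)+\pi_k(x)+o(1)$. Lowering $z_k$ to $0$ gives a point of $A$ that tends to $\tau^i_k(x)$. Since $A$ is closed, the claim follows.

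If $\xi_k^i>0$, then $\tau^i_k(x)$ has level below $n_k/N$. If $\xi^i_k<0$, it has level above $n_k/N$. Step 1 now gives

$$x\in A^i\quad\Longrightarrow\quad x+t\,\xi_k^ie_k\in A^i\qquad\text{for all }t\ge0\text{ and all }k.\tag{4.3}$$

*Step 3: every line parallel to $e_1$ meets $A$.* Lemma 4.1 applies to $U=A$ with $l=1$ and any $k\ge2$, since $U_{s,r}=R_{se_k+re_1}$. Suppose that the interval $A\cap\ell$ has endpoint levels $\pi_-\le\pi_+$ in $[0,1]$. By (4.2), as $r\to\infty$ the $i$-th integral in $J_r(\ell)$ tends to

$$\mathcal M_1\cdot\big([N\pi_+-j(i,1)]-[N\pi_--j(i,1)]\big)=\int_{A^i\cap\ell}g.$$

These limits sum to $N\int_{A\cap\ell}g$. Letting $r\to\infty$ through the integers, we obtain

$$\sum_i\xi_k^i\int_{A^i\cap\ell}g=0\qquad\text{for almost every }\ell\text{ and all }k\ge2.\tag{4.4}$$

Let $Y\subseteq\mathbb R^{d-1}$ be the set of lines on which $A$ has positive length, or equivalently, on which some $A^i$ has positive length. Fix $k\ge2$. For almost every $\ell\in Y$, (4.4) gives indices with $\xi_k^i>0>\xi_k^{i'}$ such that both $A^i$ and $A^{i'}$ have positive length on $\ell$. By (4.3), every translate of $\ell$ along $e_k$ then belongs to $Y$.

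So $Y$ is invariant under all translations, up to null sets. Since $|Y|>0$, it has full measure. By Step 1 and closedness, $A$ contains the whole continuous graph $\Gamma=\{x:\pi_1(x)=n_1/N\}$.

*Step 4: $A$ has no boundary.* The complement of $A$ is the disjoint union of the open sets

$$U^\pm=\{x\notin A:\ \pm(\pi_1(x)-n_1/N)>0\}.$$

Let $h_{s,r}$ be the homeomorphism of $\mathbb R^d$ obtained by moving from $z=0$ to $se_2+re_1$ in one order and returning along the other route. It maps $A$ onto $A$, it is continuous in $s$, and $h_{0,r}$ is the identity. For $x\notin A$, the path $s\mapsto h_{s,r}(x)$ avoids $A$ and so cannot cross $\Gamma$. Hence $h_{s,r}(U^\pm)=U^\pm$, and Lemma 4.1 applies to both sets with $l=1$ and $k=2$.

Suppose that $U^+\ne\emptyset$. As $U^+$ is open, some line $\ell$ meets it and satisfies $J_r(\ell)=0$ for all rational $r\ge0$. By Steps 1 and 3, $U^+\cap\ell=(c,\infty)$ for a finite $c$. Therefore

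$$J_r(\ell)=\sum_i\xi_2^i\int_{\gamma_c(r)+r\xi_1^i}^\infty g.$$

The derivative of this expression at $r=0$ is $-g(c)\sum_i\xi_1^i\xi_2^i\ne0$, a contradiction. The same argument shows that $U^-=\emptyset$. ∎

**Theorem 4.2.** Let Assumptions 2.1 and 4.1 hold. For Lebesgue-almost every initial configuration in $(\mathbb R^d)^N$,

$$\operatorname{supp}x_\infty=\mathbb R^d.$$

*Proof.* Fix a generic shape $\xi$ and an open ball $\mathcal B$. Suppose that $\mathbb P\{x_\infty\in\mathcal B\}=0$ for the initial data $(m+\xi^i)_i$, for all $m$ in a bounded Borel set $E$ with $|E|>0$. Take $\Xi=\xi$ and let $m(0)$ be uniform on $E$.

By Lemma 3.1, $A\cap\mathcal B=\emptyset$. By Lemma 3.2(ii), $A\supseteq\mathcal T_\xi(\operatorname{supp}m(0))$, which has positive measure. This contradicts Proposition 4.1. The theorem follows by taking countably many balls and applying Fubini's theorem. ∎

**Corollary 4.1.** Let Assumptions 2.1 and 4.1 hold, and let the initial configuration have an absolutely continuous law. Then

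$$\operatorname{ess\,inf}F(x_\infty)=\inf F\quad\text{for every continuous }F:\mathbb R^d\to\mathbb R,\qquad\operatorname{ess\,sup}f(x_\infty)=\infty.$$

Both statements also hold conditionally on almost every initial configuration.

**Remark 4.2.** In this setting, the algorithm run on $f$ attains the optimal essential infimum for every other continuous objective too. Moreover, no choice of parameters, smoothing function or absolutely continuous initial law, however concentrated, gives an almost sure bound on $f(x_\infty)$.

## 5 Lower Bounds

This section shows that neither part of Assumption 4.1 can be dropped, even if one asks only for a zero conditional error. The examples are smooth and use $\tilde f=f$, so they also apply to the dynamics of [11].

### 5.1 Logarithmic Growth

**Theorem 5.1.** Let $d\ge2$, $N=2$, $\beta>0$ and $\Delta>0$. There is a smooth $f\ge0$, with a unique global minimizer and $f_{min}=0$, that equals

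$$f^0(x)=\Delta+\frac1{2\beta}\log(1+\|x\|^2)$$

outside a compact set and has the following property. Let both particles start in the open unit ball, and let their difference have coordinates of both signs. Then, for $\tilde f=f$ and all $\lambda,\sigma>0$,

$$\|x_\infty\|<1\quad\text{and}\quad f(x_\infty)\ge f_{min}+\Delta\qquad\text{almost surely.}$$

*Proof.* First run the dynamics with $f^0$. Write $x=x^1$, $y=x^2$, $D=y-x$ and $h(x)=\sqrt{1+\|x\|^2}$. The weights are proportional to $1/h$, so

$$(\mathrm dx,\mathrm dy)=\sum_l\big(-h(x)e_l,\;h(y)e_l\big)\frac{\mathrm dD_l}{h(x)+h(y)},\qquad\mathrm dD_l=D_l(-\lambda\,\mathrm dt+\sigma\,\mathrm dW_l).$$

In particular, each $D_l$ keeps its sign. Consider

$$\Phi(x,y)=h(x)h(y)+x\cdot y,$$

the hyperbolic cosine of the distance between $x$ and $-y$ in the hyperboloid model. We have

$$h(x)\nabla_x\Phi=h(y)x+h(x)y=h(y)\nabla_y\Phi.$$

So the first derivative of $\Phi$ in the direction $(-h(x)e_l,h(y)e_l)$ vanishes. Put $a=x_l/h(x)$ and $b=y_l/h(y)$. Since $\partial_{ll}h(x)=(1-a^2)/h(x)$, the second derivative in this direction is

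$$h(x)h(y)\big((1-a^2)+(1-b^2)-2(ab+1)\big)=-h(x)h(y)(a+b)^2\le0.$$

By Itô's formula, $\Phi$ is nonincreasing along almost every path. Its initial value is below $3$ and its limit is $1+2\|x_\infty\|^2$. Hence $\|x_\infty\|<1$.

By the Cauchy–Schwarz inequality,

$$\Phi\ge\sqrt{1+x_l^2}\sqrt{1+y_l^2}+x_ly_l\qquad\text{for every }l.$$

So $x_l$ and $y_l$ never both exceed $1$. Let $Q=(1,\infty)^d$. If $x\in Q$, an index with $D_l>0$ gives a contradiction. If $y\in Q$, an index with $D_l<0$ does. Thus neither particle ever enters $Q$.

Finally put $f=(1-\chi)f^0$, where $\chi:\mathbb R^d\to[0,1]$ is smooth, has compact support in $Q$, and equals $1$ at exactly one point. By pathwise uniqueness, $f$ and $f^0$ produce the same trajectories. ∎

For two independent uniform points in the unit ball, the sign condition holds with probability $1-2^{1-d}$.

### 5.2 Dimension One

**Theorem 5.2.** Let $d=1$.

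(i) Let Assumption 2.1 hold, and fix an initial configuration whose particles do not all coincide. If $x_\infty$ lies almost surely in a closed half-line $I$, then

$$\inf_If\le f_{min}+\frac{\log(N-1)}\beta.$$

(ii) Let $N\ge3$, $\beta>0$ and $\varepsilon>0$. There is a smooth $f\ge0$, with a unique global minimizer and linear growth, such that

$$\inf_{(-\infty,0]}f\ge f_{min}+\frac{\log(N-1)-\varepsilon}\beta,$$

and there is a nonempty open set of initial configurations from which $x_\infty\le0$ almost surely, for $\tilde f=f$ and all $\lambda,\sigma>0$. This set contains configurations of arbitrarily small diameter, and also configurations with one particle exactly at $x^*$.

*Proof.* (i) By symmetry, let $I$ be bounded above, and assume $x^*\notin I$. By Lemmas 3.1 and 3.2(ii), $\emptyset\ne A\subseteq I$. Put $c=\max A$ and $\theta_i=\xi^i$, labelled so that $\theta_1>0$ is the largest. By Lemma 3.5(ii), the functions $X^i(r)=\gamma_c(r)+r\theta_i$ are convex and satisfy $\dot X^i\ge\theta_i$.

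Choose $r$ with $X^1(r)=x^*$. If $\dot X^i(r)<0$, then convexity gives $X^i(r)\le c$, so $X^i(r)\in I$. Now (3.5) yields

$$\theta_1g(x^*)\le\sup_Ig\sum_{\theta_i<0}|\theta_i|=\sup_Ig\sum_{\theta_i>0}\theta_i\le(N-1)\theta_1\sup_Ig.$$

Taking logarithms proves (i).

(ii) We first prescribe a barrier curve and then construct a weight $g$ that fits it. Choose $\theta_1>\dots>\theta_{N-1}>0$ with sum $1$, and a number $\kappa$, such that

$$\theta_1<\kappa<\min\{1,\mathrm e^\varepsilon/(N-1)\}.$$

Put $\theta_N=-1$ and

$$\gamma(r)=\log\Big(\frac1N\sum_i\mathrm e^{-r\theta_i}\Big),\qquad X^i(r)=\gamma(r)+r\theta_i.$$

Then $\gamma(0)=\gamma'(0)=0$, $\gamma''>0$ and $\gamma'<1$. For $i<N$, $X^i$ increases from $0$ to $\infty$, while $X^N$ decreases from $0$ to $-\log N$. Also, $\sum_i\mathrm e^{-X^i}=N$.

Let $g_0>0$ be smooth, equal to $\mathrm e^{-x}$ on $[-\log N,\infty)$ and to $\mathrm e^x$ near $-\infty$. Let $\psi\ge0$ be a smooth bump supported in $(0,\infty)$, with a unique nondegenerate maximum $\psi(x_0)=1$. Define $\chi$ on $(-\log N,0)$ by

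$$\chi(X^N(r))\,|\dot X^N(r)|=\sum_{i<N}\psi(X^i(r))\,\dot X^i(r),$$

and extend it by zero. It is smooth, with compact support in $(-\log N,0)$.

As $r\to0$, we have $\dot X^i/|\dot X^N|\to\theta_i<\kappa$. The curves $X^i$ reach $x_0$ at different values of $r$. So if $x_0$ is small and the support of $\psi$ is short enough, at most one term of the sum is nonzero for each $r$, and $\chi\le\kappa$.

Let $g=g_0+\Lambda(\psi+\chi)$ with $\Lambda$ large. Then $g$ has a unique maximizer $x^*>0$, and

$$\frac{\sup_{x\le0}g(x)}{\max g}\le\kappa+\frac{\sup g_0}\Lambda<\frac{\mathrm e^\varepsilon}{N-1}.$$

So $f=\beta^{-1}\log(\max g/g)$ has the stated properties. Its Gibbs weight is a constant multiple of $g$.

By construction, $\sum_ig(X^i)\dot X^i=0$. With $\bar G(x)=\int_x^\infty g$, this gives $\sum_i\bar G(X^i(r))=N\bar G(0)$. Letting $r\to\infty$, we obtain $\bar G(-\log N)=N\bar G(0)$. Differentiating the identity $\sum_ig(X^i)\dot X^i=0$, we obtain

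$$\sum_ig'(X^i)(\dot X^i)^2=-\gamma''\sum_ig(X^i)<0\qquad\text{for all }r\ge0.\tag{5.1}$$

We next show that (5.1) persists for shapes $\vartheta$ near $\theta$. Let $Y^i=s+r\vartheta_i$, with $s=s(r,\vartheta)$ determined by $\sum_i\bar G(Y^i)=N\bar G(0)$. Let $u$ be the weighted mean of the $\vartheta_i$, and put

$$\mathcal D(r,\vartheta)=\sum_ig'(Y^i)(\vartheta_i-u)^2.$$

This function is continuous, and $\mathcal D(r,\theta)<0$ by (5.1).

Since $\bar G(Y^N)<N\bar G(0)$, we have $Y^N>-\log N$. Hence, as $r\to\infty$, $Y^i\to\infty$ for $i<N$, and consequently $Y^N\downarrow-\log N$, uniformly for $\vartheta$ near $\theta$. So for $r\ge r_0$ all the points $Y^i$ lie where $g'<0$, and $\mathcal D<0$. By continuity on $[0,r_0]$, there is an open neighborhood $\Theta$ of $\theta$ in the space of shapes such that $\mathcal D<0$ on $\mathbb R_+\times\Theta$.

Consider the open set of configurations

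$$x^i(0)=m+r\vartheta_i,\qquad r>0,\quad\vartheta\in\Theta,\quad\sum_i\bar G(x^i(0))>N\bar G(0).$$

Put $\Phi(t)=\sum_i\bar G(x^i(t))$. The first-order terms in Itô's formula cancel, because $\sum_ig(x^i)(x^i-\bar x^*)=0$. Thus $\Phi$ is $\mathcal C^1$, with

$$\dot\Phi=-\frac{\sigma^2}2\sum_ig'(x^i)(x^i-\bar x^*)^2.$$

Whenever $\Phi=N\bar G(0)$, this derivative equals $-\frac12\sigma^2(rz)^2\mathcal D(rz,\vartheta)>0$. So $\Phi$ never reaches $N\bar G(0)$ from above. In the limit, $\bar G(x_\infty)\ge\bar G(0)$, that is, $x_\infty\le0$.

The open set contains every configuration with $m<0$, $\vartheta=\theta$ and $r$ small enough. It also contains $(X^i(r)-\delta)_i$ for all $r,\delta>0$, and choosing $X^1(r)=x^*+\delta$ places the first particle at $x^*$. ∎

## 6 Conclusions

For the continuous-time SCBO algorithm with positive noise, the essential infimum estimate holds with zero error for all i.i.d. absolutely continuous initial data. In dimension at least two and under the growth condition (4.1), the consensus state has full support from almost every initial configuration. In that setting, a guarantee that distinguishes the minimizer from other points has to quantify probabilities.

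Almost sure barriers appear at exactly logarithmic growth for two particles, and on the line for three or more particles. On the line, $\beta^{-1}\log(N-1)$ is the sharp gap for confinement to a half-line.

We have not estimated the positive probabilities in Theorems 4.1 and 4.2, and we have not treated time-discrete schemes. We also leave open whether (4.1) is sharp for $N\ge3$, and how large the conditional error on the line can be when the consensus state is confined on both sides.
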